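# The Exact Exponent of Globally Optimal Transformer Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, the time needed to train a Transformer to global optimality. For width $d$, depth $T$ and bounded weights with $B\le\infty$ bits of precision, let $\mathfrak E=d^2T\min\{B,\,T\log d\}$. Quantized dynamic programming finds near-optimal weights in time $2^{O(\mathfrak E)}$, up to a polynomial in the size of the data. We prove that, under the randomized Exponential Time Hypothesis, no algorithm does so in time $2^{o(\mathfrak E)}$. This holds at all widths and depths above a constant and all precisions above logarithmic. It holds even if zero loss is attainable and the algorithm only has to beat the constant predictor by a fixed margin. In particular, a fixed-width Transformer has $O(T)$ real parameters but takes time $2^{\Theta(T^2)}$ to train. Allowing the learner a polynomially larger model of any architecture does not bring the exponent down to $\mathfrak E^{1-\varepsilon}$. Neither does restricting the input to a single scalar token.

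## 1. Introduction

A Transformer (Vaswani et al., 2017) moves a sequence of vectors through layers of self-attention and feed-forward maps. If the layer index is read as time and the weights as controls, training becomes a finite-horizon control problem for an ensemble of interacting particles.

Akman, Saldi and Yüksel (2026a) used this view to obtain globally near-optimal weights by quantized dynamic programming. Their procedure searches a grid of weights, and they name its lack of scalability as the main limitation of the approach. This leaves a basic question. Is the cost of the search caused by the method, or by the problem?

In this paper, we show that it is caused by the problem. A Transformer has $P=\Theta(d^2T)$ parameters, and only the first $O(T\log d)$ bits of each have a noticeable effect on the output. So it contains about $\mathfrak E$ significant bits. Our main theorem says that, in the worst case, training takes time exponential in this number.

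The proof has to overcome two difficulties. First, a deep network with free weights can compute complicated functions, and no structural description of its good solutions is available. We use an information-theoretic argument, which applies to every predictor. Second, a tight bound leaves no room for overhead: a formula with $n$ variables must be represented by $O(n)$ significant bits. We achieve this with an algebraic encoding in which many coordinates share each secret bit.

### 1.1 Related Work

**Control formulations of Transformer training.** Our model is an instance of that of Akman et al. (2026a). Generalization bounds for their scheme appear in Akman et al. (2026b). For gradient flow on deep mean-field Transformers, Barboni et al. (2026) and Herty and Liu (2026) prove local convergence.

**Complexity of training.** NP-hardness goes back to Blum and Rivest (1992). Sharp results for two-layer ReLU networks are given by Goel et al. (2021) and Froese and Hertrich (2023). Doron-Arad (2024) studies deep networks with weights in prescribed finite sets. Goel et al. ask for running-time lower bounds that grow with the depth. We give such bounds for fully connected residual layers with free bounded weights, together with a matching upper bound. We know of no earlier tight bound in terms of both width and depth.

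**Hardness of learning programs.** Hirahara (2022) proved that learning small programs is NP-hard; see also Hirahara and Nanashima (2026). We use his idea of secret-sharing the label and masking the shares with random keys. Our shares come from a span program (Karchmer and Wigderson, 1993). Section 5 follows Hirahara's scheme closely and uses the dense-source argument of Göös et al. (2016).

**Sparse solutions of linear systems.** OpenAI (2026, Chapter 7) used Reed–Solomon moment constraints to prove polynomial-factor hardness of the nearest codeword problem, and Song (2026) raised the factor to $N^{1-\varepsilon}$. Guruswami, Ren and Tang (2026) prove a related rank gap. We combine moment constraints with the encoding of Parvaresh and Vardy (2005), as used by Guruswami, Umans and Vadhan (2009). We do not claim the large gap as new. What we need in addition is a solution whose information content is linear in the number of variables.

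**Bit extraction.** Storing many bits in one weight is a classical device (Siegelmann and Sontag, 1995; Bartlett et al., 2019). It underlies the approximation and memorization results of Shen, Yang and Zhang (2022), Vardi, Yehudai and Shamir (2022), and Kajitsuka and Sato (2025). Appendix A adapts it to bounded weights and states.

### 1.2 Contributions

(i) **The exact exponent.** Globally optimal training takes time $2^{\Theta(\mathfrak E)}$, so quantized dynamic programming is optimal up to the constant in the exponent (Corollary 10).

(ii) **Robustness to overparameterization.** The lower bound survives if the learner may return any model with $O(\mathfrak E)$ bits. With $\mathfrak E^{O(1)}$ bits, time $2^{O(\mathfrak E^{1-\varepsilon})}$ is still insufficient (Theorem 9).

(iii) **Single-token inputs.** Time $2^{O(\mathfrak E^{1-\varepsilon})}$ is insufficient even for one scalar token, where the model is a residual ReLU network (Theorem 11).

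### 1.3 Conventions and Notation

Logarithms are in base two. Implied constants are absolute unless they depend on parameters declared fixed. Randomized algorithms must succeed with probability at least $2/3$.

| Symbol | Meaning |
|---|---|
| $d,\ T,\ B$ | width, depth, precision of the weights |
| $N,\ K$ | sequence length, number of samples |
| $\lvert\mathcal D\rvert$ | bit length of the data set $\mathcal D$ |
| $(x)_+$ | $\max\{x,0\}$, applied coordinatewise |
| $\mathbb F_q$ | the field with $q$ elements |

## 2. The Training Problem and Its Solution by Dynamic Programming

In this section, we fix the model and record the upper bound.

### 2.1 Transformer dynamics

**Definition 1.** A *shape* is a triple $(d,T,B)$ with $d\ge2$, $T\ge1$ and $B\in\{1,2,\dots,\infty\}$. Its *exponent* is
$$\mathfrak E=d^2T\min\{B,\,T\log d\}.$$
The action space $\mathbb U$ consists of the tuples $(W,A,b,Q,K,V)$ with $W\in\mathbb R^{d\times d}$, $b\in\mathbb R^d$ and $A,Q,K,V\in\mathbb R^{d\times(d+1)}$. All entries lie in $[-2,2]$, and they are multiples of $2^{-B}$ if $B<\infty$.

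Given $\underline U\in\mathbb U^T$, the particles $x_t^i=(p_i,s_t^i)$, with $p_i=(i-1)/N$ and $s^i_t\in[0,1]^d$, evolve by
$$
s_{t+1}^i=\mathbf P\Big(s_t^i+W_t(A_tx_t^i+b_t)_++\sum_{j=1}^N\frac{e^{\langle Q_tx_t^i,K_tx_t^j\rangle}}{\sum_{j'}e^{\langle Q_tx_t^i,K_tx_t^{j'}\rangle}}V_tx_t^j\Big),\tag{1}
$$
where $\mathbf P$ clips each coordinate to $[0,1]$. A shape is *$C$-admissible* if $d,T\ge C$ and $B\ge C\log(dT)$.

### 2.2 Data sets and cost functional

A data set consists of $K$ input sequences $(s_0^{i,k})_i$ and label sequences $(y^{i,k})_i$ in $[0,1]^d$. The cost is
$$\mathcal V(\underline U)=\frac1{NK}\sum_{k=1}^K\sum_{i=1}^N\|s_T^{i,k}-y^{i,k}\|_2^2 .$$

Our lower bounds use *binary data sets*. These have $s_0^{i,k}=(a^{i,k},0,\dots,0)$ with tokens $a^{i,k}\in[0,1)$, and $y^{i,k}=(y^k,0,\dots,0)$ with $y^k\in\{0,1\}$. They make sense at every width.

A *predictor* is any map $F:[0,1)^N\to[0,1]$. Its *risk* is
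$$\mathcal R(F)=\frac1K\sum_{k=1}^K\big(F(a^{1,k},\dots,a^{N,k})-y^k\big)^2 .$$
The constant predictor $1/2$ has risk $1/4$. A Transformer defines a predictor $F_{\underline U}$ by averaging the first coordinate of $s_T^i$ over $i$. By Jensen's inequality, $\mathcal R(F_{\underline U})\le\mathcal V(\underline U)$.

A class of predictors has *entropy at most $H$ at scale $\gamma$* if it is covered by $2^H$ sup-norm balls of radius $\gamma$ centered at predictors.

### 2.3 The cost of quantized dynamic programming

The next result is the recursion of Akman et al. (2026a), run on the reachable states with an explicit mesh.

**Proposition 2.** *Let $0<\gamma\le1/4$. For every shape and every rational data set, dynamic programming finds $\underline U$ with $\mathcal V(\underline U)\le\min\mathcal V+\gamma$ in time $2^{O(\mathfrak E\log(1/\gamma))}\,\mathrm{poly}(|\mathcal D|)$. The class $\{F_{\underline U}\}$ has entropy $O(\mathfrak E\log(1/\gamma))$ at scale $\gamma$.*

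*Proof.* See Appendix B.

## 3. From Satisfiability to Transformer Training

In this section, we (i) encode a formula as a linear system, (ii) turn the system into a random data set, and (iii) show that a Transformer fits this data set if the formula is satisfiable. These results are unconditional.

### 3.1 A linear system with a gap

Let $\varphi$ be a 3-CNF formula in variables $w_1,\dots,w_{n-1}$, where $n\ge16$ is a power of two. Put $w_0=1$ and $\mathcal E=\{0,\dots,n-1\}^3$, and write $w^e=w_{e_1}w_{e_2}w_{e_3}$ for $e\in\mathcal E$.

Take integers $2\le h\le n$ and $1\le r\le n$. Let $q\ge 2$ be the least power of two with $q\ge4hr\lceil n/\log q\rceil$. We check in Appendix C.1 that
$$4hrn\le q\log q\le24hrn.\tag{2}$$

A *site* is a pair $(\xi,u)\in\mathbb F_q\times\mathbb F_q^r$. The unknowns are bits $z_{e,\xi,u}$, one for each triple $e\in\mathcal E$ and each site. Let $\|z\|$ be the number of sites at which some $z_{e,\xi,u}$ is nonzero. Put
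$$N=n^3q^{r+1},\qquad S=qh^r/2 .$$

**Proposition 3.** *In time $\mathrm{poly}(N,|\varphi|)$, one can construct a linear system $\mathsf Hz=\mathsf t$ over $\mathbb F_2$ with the following properties.*

1. *If $w$ satisfies $\varphi$, there is a map $\pi:\mathbb F_q\to\mathbb F_q^r$ such that $z_{e,\xi,u}=w^e\,\mathbf 1\{u=\pi(\xi)\}$ is a solution.*
2. *If $\varphi$ is unsatisfiable, every solution has $\|z\|\ge S$.*

*Proof.* See Appendix C.1.

### 3.2 The masked data set

We identify a position $i$ with the coordinate $(e,\xi,u)$ whose concatenated bits form the binary expansion of $i-1$. We write $\omega(i)=(\xi,u)$ for its site. Let $\lambda$ be the power of two with $\log q\le\lambda<2\log q$. The number of samples is
$$K=\lambda S\ge2rh^{r+1}n,\tag{3}$$
where the inequality follows from (2).

**Definition 4.** For each $j\in\{0,\dots,\lambda-1\}$, draw independent uniform bits $\kappa_{j,\omega}$, one per site, and $\rho_{j,i}$, one per position. Given these *keys*, the data set $\mathcal D(\varphi,h,r)$ consists of $K$ independent samples of the following form. Draw $j$, a vector $J\in\mathbb F_2^N$, and a binary vector $\eta$ indexed by the rows of $\mathsf H$, all uniformly and independently. Set, over $\mathbb F_2$,
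$$v_i=(\mathsf H^\top\eta)_i+\rho_{j,i}+J_i\,\kappa_{j,\omega(i)},\qquad y=\langle\mathsf t,\eta\rangle .$$
The $i$-th token is the binary fraction with digits $(j,J_i,v_i)$, and the label is $y$.

Every solution $z$ of the system recovers the label:
$$y=\langle z,\rho_j\rangle+\sum_iz_i\big(v_i+J_i\kappa_{j,\omega(i)}\big).\tag{4}$$
To use (4), a predictor stores $\lambda$ key bits for each site that $z$ occupies, and $\lambda$ further bits. The $n^3$ coordinates at a site share their keys, which is why the reduction loses only a constant factor. The next result shows that other predictors cannot do much better.

**Proposition 5.** *Let $\varphi$ be unsatisfiable, $0<\gamma\le1/4$ and $S\ge8/\gamma$. Every fixed predictor $F$ satisfies*
$$\Pr\big[\mathcal R(F)<\tfrac14-\gamma\big]\le2\cdot2^{-\gamma^2K/2}.\tag{5}$$

*Proof.* See Appendix C.2.

### 3.3 Realization by a Transformer

**Proposition 6.** *There is an absolute constant $C_0$, and for each $r\ge1$ a constant $C_r$, such that the following holds. If $\varphi$ is satisfiable, then every outcome of $\mathcal D(\varphi,h,r)$ has $\min\mathcal V=0$ for every $C_r$-admissible shape with $\mathfrak E\ge C_0hr^2n$.*

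*Proof.* See Appendix C.3.

## 4. Optimality of Dynamic Programming

We use the randomized form of the Exponential Time Hypothesis (Impagliazzo, Paturi and Zane, 2001).

**Assumption 7.** For some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

A *scaling family* is a sequence of shapes whose exponents increase to infinity with bounded consecutive ratios. We require that the members up to a given exponent can be listed in time polynomial in that exponent. Fixed width, fixed depth and proportional growth are examples. The family is $C$-admissible if all its members are.

We prove the lower bound for a task that asks much less than global optimization.

**Definition 8.** Fix $0<\gamma\le1/4$. A *model class* assigns a set $\mathcal F$ of predictors to each shape and sequence length. Its members have descriptions that can be recognized, and evaluated to any fixed accuracy, in time $\mathrm{poly}(\mathfrak E,|\mathcal D|)$. Its entropy is measured at scale $\gamma/8$.

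In *weak training*, the input is a shape and a binary data set, with the promise that $\min\mathcal V=0$. The task is to output $F\in\mathcal F$ with $\mathcal R(F)\le\frac14-\gamma$.

Models stored in $H$ bits form a class of entropy at most $H$. The learner may therefore use several heads, causal masks, layer normalization, or a different architecture altogether.

**Theorem 9.** *Let Assumption 7 hold, and fix $0<\gamma\le1/4$.*

1. *Fix $\Gamma\ge1$ and a model class of entropy at most $\Gamma\mathfrak E$. Along any $C_1$-admissible scaling family, no randomized algorithm solves weak training in time $2^{o(\mathfrak E)}\mathrm{poly}(|\mathcal D|)$.*
2. *Fix $a\ge1$, $0<\varepsilon<1$ and a model class of entropy at most $\mathfrak E^a$. There is $C=C(a,\varepsilon)$ such that, along any $C$-admissible scaling family, no randomized algorithm solves weak training in time $2^{O(\mathfrak E^{1-\varepsilon})}\mathrm{poly}(|\mathcal D|)$.*

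*Both statements hold for data sets of size polynomial in $\mathfrak E$.*

*Proof.* See Appendix D.1.

**Corollary 10.** *Let Assumption 7 hold, and fix $0<\gamma\le1/8$. Along every $C_1$-admissible scaling family, weights with $\mathcal V\le\min\mathcal V+\gamma$ can be found in time $2^{O(\mathfrak E)}\mathrm{poly}(|\mathcal D|)$, and cannot be found in time $2^{o(\mathfrak E)}\mathrm{poly}(|\mathcal D|)$.*

*Proof.* See Appendix D.2.

The following table lists some special cases.

| Regime | Parameters $P$ | Training time |
|---|---|---|
| Fixed width, real weights | $\Theta(T)$ | $2^{\Theta(T^2)}$ |
| Fixed depth, real weights | $\Theta(d^2)$ | $2^{\Theta(d^2\log d)}$ |
| $T\asymp d$, real weights | $\Theta(d^3)$ | $2^{\Theta(d^4\log d)}$ |
| $B\asymp\log(dT)$ | $\Theta(d^2T)$ | $2^{\Theta(P\log P)}$ |

In the first row, even time $K^{O(P)}\mathrm{poly}(|\mathcal D|)$ is ruled out.

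## 5. Single-Token Inputs

The data sets above have long sequences. If we allow an arbitrarily small loss in the power of $\mathfrak E$, one token is enough. This section uses a PCP theorem, which Sections 3 and 4 did not need.

**Theorem 11.** *Let Assumption 7 hold. There is an absolute constant $C$ with the following property. Fix $0<\gamma\le1/4$, $0<\varepsilon<1$, $\Gamma\ge1$ and a model class of entropy at most $\Gamma\mathfrak E$. Along any $C$-admissible scaling family, no randomized algorithm solves weak training in time $2^{O(\mathfrak E^{1-\varepsilon})}\mathrm{poly}(|\mathcal D|)$, even if $N=1$ and each token has $O(\log\mathfrak E)$ bits.*

*Proof.* See Appendix E.

The zero-loss network in the proof has $V_t=0$ in every layer. The theorem therefore also applies to residual ReLU networks of the form (1) without attention, with one-dimensional input.

## 6. Conclusion

We showed that the worst-case time for globally optimal Transformer training is exponential in the number of parameters times the number of significant bits per parameter. Quantized dynamic programming attains this exponent, and no other algorithm, gradient-based or not, improves it by more than a constant factor. Under Assumption 7, a scalable algorithm with a global guarantee must therefore restrict the data or the dynamics further. Realizability and a fixed polynomial amount of overparameterization are not enough.

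### 6.1 Limitations

*Worst-case data.* The lower bounds are conditional and concern constructed data sets. They do not apply to models large enough to memorize all $K$ labels.

*Architecture.* The learner's architecture is arbitrary, but the zero-loss network uses ReLU, clipping and scalar positional encodings. We do not prove the corresponding construction for smooth activations or layer normalization.

*Short sequences.* For $N=1$, a gap remains between the exponents $\mathfrak E^{1-\varepsilon}$ and $\mathfrak E$.

## Appendix A. Auxiliary Results

**Lemma 12.** *Suppose that every weight is perturbed by at most $\delta$ within $[-2,2]$, and that after each layer every state coordinate is perturbed by at most $\delta$ within $[0,1]$. Then every terminal coordinate changes by at most $d^{O(T)}\delta$.*

*Proof.* Let $\epsilon_t$ be the largest coordinate difference at time $t$. Each attention logit is a sum of $O(d^3)$ products of four bounded factors, so it changes by $O(d^3)(\epsilon_t+\delta)$. The softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, and the entries of $V_tx_t^j$ are $O(d)$. These entries and the feed-forward term change by $O(d^2)(\epsilon_t+\delta)$. Clipping is $1$-Lipschitz. Hence $\epsilon_{t+1}\le O(d^4)(\epsilon_t+\delta)$, and the claim follows by induction. ∎

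For the next lemma, let $D=2^\nu\ge2$, $L\ge2$ and $\delta=D^{-L}$. We call the state coordinates *registers*. A *string* has at most $\nu L$ bits and is stored in a register as a binary fraction, hence as a multiple of $\delta$ in $[0,1)$.

A *routine* is a sequence of layers (1) with $V_t=0$ that uses $O(D)$ registers and $O(D)$ hidden units per layer. It acts on each particle separately, preserves its inputs, and clears its scratch registers. A *table of size $m$* is a map from $k$-bit strings to $k'$-bit strings with $2^kk'\le m$.

**Lemma 13.** *The following are computed exactly by routines.*

1. *Any prescribed block of consecutive bits of a string, or the equality test for two strings, in $O(L^2)$ layers.*
2. *Any map $f$ from $k$-bit strings to $[0,1]$, in $O(2^k/D^2+L^2)$ layers. Each weight is a value of $f$ or a multiple of $\delta$.*
3. *For any power of two $R\ge1$, any table of size $m$, in*
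$$O\Big(\frac{m}{D^2\nu LR}+LR+L^3\Big)$$
*layers. Each weight is a multiple of $2^{-2\nu LR}$.*

*Proof.* Registers are nonnegative, so $(x)_+=x$, and one layer can copy, add, subtract or clear them. With at most $D$ hidden units, one layer multiplies a register by any power of two up to $D$. So $L$ layers multiply it by any power of two up to $1/\delta$, with results above $1$ clipped. For multiples $x,a\in[0,1]$ of $\delta$, put
$$\psi_a(x)=(x-a+\delta)_+-(x-a)_+=\delta\,\mathbf 1\{x\ge a\},$$
and for $a<1$ put $\chi_a=\psi_a-\psi_{a+\delta}$, so that $\chi_a(x)=\delta\,\mathbf 1\{x=a\}$.

*Proof of 1.* For $k\le\nu$, the first $k$ bits of $x$ form the number
$$2^{-k}\delta^{-1}\sum_{a=1}^{2^k-1}\psi_{a2^{-k}}(x),$$
which takes $O(L)$ layers. Subtracting it and multiplying by $2^k$ deletes these bits. Concatenation is a linear combination with coefficients that are powers of two. Thus $O(L)$ repetitions extract any block. For the equality test, multiplying $(x-x')_++(x'-x)_+$ by $1/\delta$ gives $\mathbf 1\{x\ne x'\}$.

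*Proof of 2.* Split the argument into blocks $(a,b,c)$, where $b$ and $c$ have at most $\nu$ bits each and $a$ takes $\max\{1,2^k/D^2\}$ values. Store all the numbers $\chi_{b'}(b)$ and $\chi_{c'}(c)$ in at most $2D$ registers. Reserve a further register $o_{c'}$, initially zero, for each $c'$.

For each value $a'$ in turn, use one layer to write $\chi_{a'}(a)$ in a register. Use a second layer to add
$$\sum_{b'}f(a',b',c')\,\big(\chi_{a'}(a)+\chi_{b'}(b)-\delta\big)_+$$
to $o_{c'}$, for all $c'$ at once. This needs one hidden unit per $b'$. At the end, $o_{c'}=\delta f(a,b,c')\in[0,\delta]$. Hence
$$\sum_{c'}\big(o_{c'}+\chi_{c'}(c)-\delta\big)_+=\delta f(a,b,c),$$
and we multiply by $1/\delta$.

*Proof of 3.* Let $2^{k_1}$ be the largest power of two with $2^{k_1}k'\le\nu L$. Pack $2^{k_1}$ consecutive entries into a *record* of $L$ base-$D$ digits, and $R$ consecutive records into a *word*, padding with zeros. There are at most $\max\{1,2m/(\nu LR)\}$ words. The argument splits into three blocks, which specify a word, a record in it, and an entry in that record.

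Encode the word with digits $a_1,\dots,a_{LR}$ as $x=\sum_l2a_l(2D)^{-l}\in[0,1)$. This is a multiple of $2^{-2\nu LR}$. Load the required word using part 2. Since $0\le x-a_1/D<1/(2D)$,
$$\frac{a_1}D=2\sum_{a=1}^{D-1}\Big[\Big(x-\frac aD+\frac1{2D}\Big)_+-\Big(x-\frac aD\Big)_+\Big],$$
and $2D(x-a_1/D)$ encodes the remaining digits. So each digit is read in $O(1)$ layers.

Assemble the records one after another in a register $o$. Let $c$ be the block specifying the record. When record $c'$ is complete, add $(\delta o+\chi_{c'}(c)-\delta)_+$ to an accumulator and clear $o$. After $O(LR)$ layers, the accumulator holds $\delta$ times the required record. We multiply it by $1/\delta$.

Finally, the required entry is a sum of $L$ contributions. Each is a multiple of $\delta$ determined by one digit of the record and the block specifying the entry. This pair takes at most $D\nu L\le D^2L$ values, and it has at most $\nu+\log(\nu L)\le\nu L$ bits. By parts 1 and 2, the sum takes $O(L^3)$ layers. ∎

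A *procedure* is a sequence of at most 50 steps, followed by clearing all registers but the first. Each step is a block extraction, an equality test, a table lookup, the average of a register over all particles, or an affine combination of $p_i$ and earlier results. In the last case, the coefficients are in $[-2,2]$ and have no more fractional bits than the allowed string length.

**Lemma 14.** *There is an absolute constant $C'$, and for each $a\ge1$ a constant $C(a)$, such that the following holds. A procedure with strings of length at most $a\log(dT)$ and tables of size $m$ is computed exactly by a Transformer of any $C(a)$-admissible shape with $\mathfrak E\ge C'm$.*

*Proof.* Choose $D$ as large as the width permits. Then $D=\Theta(d)$ and $\nu=\Theta(\log d)$. Let $L=\max\{2,\lceil a\log(dT)/\nu\rceil\}$, so that $\nu L=O(a\log(dT))$ and $L=O(a\log T)$.

Put $\mu=\min\{B,T\log d\}$, and let $c\le1/2$ be a small absolute constant. If $C(a)$ is large, then $\nu L\le c\mu$. So there is a power of two $R\ge1$ with $c\mu/2<\nu LR\le c\mu$. All weights in Lemma 13 are then multiples of $2^{-B}$. An average is one attention layer with $Q_t=K_t=0$. The total number of layers is
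$$O\Big(\frac m{c\,d^2\mu}+cT+L^3\Big).$$
Choose $c$ so that the second term contributes at most $T/3$. Since $\mathfrak E=d^2T\mu$, the first contributes at most $T/3$ if $C'$ is large. The third does so if $C(a)$ is large. Unused layers get zero weights and act as the identity. ∎

## Appendix B. Proof of the Result in Section 2

We prove Proposition 2. By Lemma 12, there is an integer $B'=O(T\log d+\log(1/\gamma))$ such that perturbations of size $2^{-B'}$ change terminal coordinates by at most $\gamma/(8d)$. They then change $\mathcal V$ and $F_{\underline U}$ by at most $\gamma/4$.

Let $\mathbb U'\subseteq\mathbb U$ consist of the actions whose entries are multiples of $2^{-\min\{B,B'\}}$. Then
$$\log|\mathbb U'|^T=O(d^2T\min\{B,B'\})=O(\mathfrak E\log(1/\gamma)),$$
which proves the entropy bound.

Now run the backward recursion over $\mathbb U'$ on the tree of reachable ensembles, computing each transition to accuracy $2^{-B'}$. The tree has $O(|\mathbb U'|^T)$ nodes, and each transition takes polynomial time. Restricting to $\mathbb U'$ costs at most $\gamma/4$. Every computed cost is within $\gamma/4$ of the true one. So the returned weights are $\gamma$-optimal. ∎

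## Appendix C. Proofs of the Results in Section 3

### C.1 Proof of Proposition 3

The lower bound in (2) follows from the definition of $q$. Also $8\le q\le8hrn\le8n^3$, so $\log q\le n$. Minimality of $q$ gives $q/2<4hr(2n/\log q+1)$, which yields the upper bound.

**Step 1: The system.** Put $M=h^r$ and $\Delta=\lceil n/\log q\rceil$. Let $E\in\mathbb F_q[X]$ be irreducible of degree $\Delta$. In characteristic two, such a polynomial can be found in deterministic polynomial time (Shoup, 1990). The field $\mathbb K=\mathbb F_q[X]/(E)$ has dimension at least $n$ over $\mathbb F_2$. Choose $\mathbb F_2$-independent elements $\theta_1,\dots,\theta_{n-1}\in\mathbb K$.

For $\alpha\in\{0,\dots,2h-2\}^r$, write $[\alpha]=\sum_{l=0}^{r-1}\alpha_lh^l$. Let $G_{e,\alpha}\in\mathbb F_q[X]$ be the polynomial of degree less than $q$ with
$$G_{e,\alpha}(\xi)=\sum_{u\in\mathbb F_q^r}z_{e,\xi,u}\,u^\alpha\qquad(\xi\in\mathbb F_q),$$
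where $0^0=1$. We impose the following constraints.

- **(C1)** $\deg G_{e,\alpha}\le q/2$.
- **(C2)** For each $e$, the residue of $G_{e,\alpha}$ modulo $E$ depends only on $[\alpha]$.

Call this residue $m_e([\alpha])$. Every integer $0\le i\le2M-2$ is a sum of two $r$-digit numbers in base $h$, so $m_e(i)$ is defined for all such $i$.

For each clause, expand the indicator that it is violated as $\sum_{e\in\mathcal C}w^e$ over $\mathbb F_2$, padding short monomials with zeros at the end. For all $0\le i<M$, we also impose:

- **(C3)** $m_e(2i)=m_e(i)^2$ for all $e$.
- **(C4)** $m_{(a,b,0)}(i+1)=\sum_{l=1}^{n-1}\theta_l\,m_{(l,a,b)}(i)$ for all $a,b$.
- **(C5)** $m_{(0,0,0)}(0)=1$, and $\sum_{e\in\mathcal C}m_e(i)=0$ for each clause.

Interpolation, reduction modulo $E$ and squaring are $\mathbb F_2$-linear. So these constraints form a linear system in $z$ of polynomial size.

**Step 2: Satisfiable formulas.** Let $w$ satisfy $\varphi$, and put $\zeta=\sum_{l\ge1}\theta_lw_l$. For $0\le l<r$, let $f_l\in\mathbb F_q[X]$ be the representative of $\zeta^{h^l}$ of degree less than $\Delta$. Set $\pi(\xi)=(f_0(\xi),\dots,f_{r-1}(\xi))$, and define $z$ as in the statement.

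The polynomial $w^e\prod_lf_l^{\alpha_l}$ has degree at most $2hr\Delta\le q/2$ and takes the prescribed values. It therefore equals $G_{e,\alpha}$. Its residue is $w^e\zeta^{[\alpha]}$. So (C1) and (C2) hold with $m_e(i)=w^e\zeta^i$, and (C3)–(C5) follow by substitution.

**Step 3: Few sites force a common recurrence.** Let $z$ be a solution with $\|z\|<S$. We show that $\varphi$ is satisfiable.

Let $\mathbf G(X)$ be the matrix with rows $(e,\alpha)$, columns $\alpha'$ and entries $G_{e,\alpha+\alpha'}$, where $\alpha,\alpha'\in\{0,\dots,h-1\}^r$. It has $M$ columns. Let $S_\xi$ count the occupied sites with first coordinate $\xi$. Each of them contributes one matrix of rank at most one to $\mathbf G(\xi)$, so $\operatorname{rank}\mathbf G(\xi)\le S_\xi$.

Suppose that some $M\times M$ minor of $\mathbf G$ is a nonzero polynomial. By (C1), its degree is at most $Mq/2$. If $S_\xi<M$, invertible constant column operations make $M-S_\xi$ columns divisible by $X-\xi$. So the minor vanishes at each $\xi$ to order at least $M-S_\xi$. Summing over $\xi$ gives $Mq-\|z\|\le Mq/2$, contrary to $\|z\|<S$.

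Hence all these minors vanish, and the columns of $\mathbf G$ modulo $E$ are dependent over $\mathbb K$. Let $\overline{\mathbb K}$ be an algebraic closure of $\mathbb K$. Define linear functionals $\Lambda_e$ on the polynomials in $\overline{\mathbb K}[Z]$ of degree at most $2M-2$ by $\Lambda_e(Z^i)=m_e(i)$. The dependence gives a nonzero polynomial $g$ of degree less than $M$ such that
$$\Lambda_e(gf)=0\qquad\text{for all }e\text{ and all }f\text{ with }\deg f<M.\tag{6}$$

**Step 4: Extracting an assignment.** Let $\mathbb A=\overline{\mathbb K}[Z]/(g)$. Define $\bar\Lambda_e$ on $\mathbb A$ by applying $\Lambda_e$ to remainders modulo $g$. By (6), $\bar\Lambda_e(f)=\Lambda_e(f)$ whenever $\deg f<M+\deg g$. In particular, $\bar\Lambda_{(0,0,0)}(1)=1$, so $g$ is not constant.

If $\deg f<\deg g$, then $f^2$ and $Zf$ also have degree less than $M+\deg g$. So (C3)–(C5) give, for all $f\in\mathbb A$,
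$$\bar\Lambda_e(f^2)=\bar\Lambda_e(f)^2,\qquad\bar\Lambda_{(a,b,0)}(Zf)=\sum_l\theta_l\bar\Lambda_{(l,a,b)}(f),\qquad\sum_{e\in\mathcal C}\bar\Lambda_e(f)=0.\tag{7}$$
Iterating the first identity shows that each $\bar\Lambda_e$ vanishes on nilpotent elements.

By the Chinese remainder theorem, $1=\sum_\zeta\iota_\zeta$ in $\mathbb A$. Here $\zeta$ runs over the roots of $g$, each $\iota_\zeta$ is idempotent, and $(Z-\zeta)\iota_\zeta$ is nilpotent. Choose $\zeta$ with $\bar\Lambda_{(0,0,0)}(\iota_\zeta)\neq0$, and put $\bar w_e=\bar\Lambda_e(\iota_\zeta)$.

The first identity in (7) gives $\bar w_e\in\mathbb F_2$, so $\bar w_{(0,0,0)}=1$. The second gives
$$\zeta\,\bar w_{(a,b,0)}=\sum_{l\ge1}\theta_l\,\bar w_{(l,a,b)}.$$
Put $w_l=\bar w_{(l,0,0)}$. The case $a=b=0$ shows that $\zeta=\sum_{l\ge1}\theta_lw_l$. Independence of the $\theta_l$ now gives $\bar w_{(l,a,b)}=w_l\,\bar w_{(a,b,0)}$ for all $l\ge1$.

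It follows that $\bar w_e=w^e$ for every triple whose zeros come last. The third identity in (7) then says that $w$ violates no clause. ∎

### C.2 Proof of Proposition 5

Put $f=1-2F\in[-1,1]$. Then
$$(F-y)^2=\tfrac14\big(f-(-1)^y\big)^2\ge\tfrac14-\tfrac12f\cdot(-1)^y.\tag{8}$$
Let $X_j$ be the expectation of $f\cdot(-1)^y$ over one sample, given the keys and the index $j$. For this $j$, write $f$ as a function of $(v,J)$:
$$f=\sum_{z,z'\in\mathbb F_2^N}\hat f_j(z,z')\,(-1)^{\langle z,v\rangle+\langle z',J\rangle},\qquad\sum_{z,z'}\hat f_j(z,z')^2\le1 .$$

Multiply by $(-1)^y$. Averaging over $\eta$ leaves only the terms with $\mathsf Hz=\mathsf t$. Averaging over $J$ leaves only those with $z'=z\circ\kappa_j$, where $(z\circ\kappa_j)_i=z_i\kappa_{j,\omega(i)}$. Thus
$$X_j=\sum_{z:\ \mathsf Hz=\mathsf t}\hat f_j(z,z\circ\kappa_j)\,(-1)^{\langle z,\rho_j\rangle}.$$
The characters of $\rho_j$ are orthonormal. For fixed $z$, the vector $z\circ\kappa_j$ is uniform on $2^{\|z\|}$ values. Proposition 3 therefore gives
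$$\mathbb E X_j^2=\sum_{z:\ \mathsf Hz=\mathsf t}\mathbb E\,\hat f_j(z,z\circ\kappa_j)^2\le2^{-S}.$$
Since $S\ge8/\gamma$, we get $\Pr[X_j>\gamma/2]\le4\gamma^{-2}2^{-S}\le2^{-S/2}$.

The $X_j$ are independent and at most $1$. If their mean $\bar X$ exceeds $\gamma$, then more than $\gamma\lambda/2$ of them exceed $\gamma/2$. Hence
$$\Pr[\bar X>\gamma]\le2^{\lambda-\gamma\lambda S/4}\le2^{-\gamma K/8}\le2^{-\gamma^2K/2}.$$
Given the keys, Hoeffding's inequality shows that the empirical mean of $f\cdot(-1)^y$ exceeds $\bar X+\gamma$ with probability at most $e^{-\gamma^2K/2}$. Outside these two events, (8) gives $\mathcal R(F)\ge\frac14-\gamma$. ∎

### C.3 Proof of Proposition 6

Let $w$, $\pi$ and $z$ be as in Proposition 3(1). We evaluate (4) using the tables
$$l\mapsto w_l,\qquad\xi\mapsto\pi(\xi),\qquad(j,\xi)\mapsto\kappa_{j,(\xi,\pi(\xi))},\qquad j\mapsto\langle z,\rho_j\rangle .$$
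Their sizes are $n$, $qr\log q$, $\lambda q$ and $\lambda$. By (2), each is at most $48hr^2n$. The procedure is as follows.

1. Particle $i$, with token $a^i$, forms $p_i+a^i/N$. This is the string $(e_1,e_2,e_3,\xi,u,j,J_i,v_i)$. The particle extracts these blocks.
2. It looks up $w_{e_1}$, $w_{e_2}$, $w_{e_3}$, $\pi(\xi)$ and $\kappa_{j,(\xi,\pi(\xi))}$, and tests whether $u=\pi(\xi)$.
3. A table on seven bits gives $\tau_i=z_i(v_i+J_i\kappa_{j,\omega(i)})\in\{0,1\}$. The retrieved key is the correct one whenever $z_i=1$.
4. The one-bit string $\tau_i$ is stored as $\tau_i/2$. Averaging gives every particle the string $\sum_i\tau_i/(2N)$ of length $\log N+1$. Its last bit is $\sum_i\tau_i\bmod2$.
5. The particle adds $\langle z,\rho_j\rangle$ modulo two. By (4), the result is $y$, which it writes to its first register.

The strings have length $O(r\log(hrn))$. This is $O(r\log(dT))$, because $hrn\le\mathfrak E\le(dT)^3$. Lemma 14 completes the proof. ∎

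## Appendix D. Proofs of the Results in Section 4

### D.1 Proof of Theorem 9

**Step 1: From training to deciding.** Suppose that a random data set built from $\varphi$ has three properties:

- it has $\min\mathcal V=0$ whenever $\varphi$ is satisfiable;
- it obeys (5), with $\gamma/4$ in place of $\gamma$, whenever $\varphi$ is unsatisfiable;
- the model class has entropy at most $\gamma^2K/64$.

If $\varphi$ is unsatisfiable, apply a union bound to the centers of a cover at scale $\gamma/8$. With probability at least $1-2\cdot2^{-\gamma^2K/64}$, all centers have risk at least $\frac14-\frac\gamma4$. The risk is $2$-Lipschitz in the sup norm, so every $F\in\mathcal F$ then has risk at least $\frac14-\frac\gamma2$.

Run the weak training algorithm up to its time bound. Accept if it outputs a member of $\mathcal F$ whose risk, computed to accuracy $\gamma/8$, is at most $\frac14-\frac{3\gamma}4$. For large $K$, this decides $\varphi$ with bounded error.

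**Step 2: Parameters.** Pad $\varphi$ with unused variables so that $n$ is a large power of two. For fixed $r$, the data set $\mathcal D(\varphi,h,r)$ is built in time $\mathrm{poly}(n)$. Take the first shape in the family with $\mathfrak E\ge C_0hr^2n$. Then $\mathfrak E\le C''hr^2n$, where $C''$ depends only on the family. Since $S\to\infty$ with $n$, Propositions 5 and 6 give the first two properties.

For part 1, take $r=1$. By (3), $K\ge2h^2n\ge(2h/C'')\,\mathfrak E$. A large constant $h$ ensures $\Gamma\mathfrak E\le\gamma^2K/64$. Since $\mathfrak E=O(n)$, the algorithm would decide 3-SAT in time $2^{o(n)}$.

For part 2, take $h=\lceil n^\varepsilon\rceil$, $r=\lceil2a/\varepsilon\rceil$ and $C=C_r$. Then $\mathfrak E=O(n^{1+\varepsilon})$ and $K\ge n^{2a+1}$. So $\mathfrak E^a\le\gamma^2K/64$ for large $n$. The algorithm would decide 3-SAT in time $2^{O(n^{1-\varepsilon^2})}$.

Both conclusions contradict Assumption 7. ∎

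### D.2 Proof of Corollary 10

The upper bound is Proposition 2. For the lower bound, suppose that $\min\mathcal V=0$. Weights with $\mathcal V\le1/8$ have risk at most $1/8$. By Lemma 12, they can be rounded to $O(\min\{B,T\log d\})$ bits each while keeping the risk at most $\frac14-\frac1{16}$. The rounded Transformers form a model class of entropy $O(\mathfrak E)$, so Theorem 9(1) applies. ∎

## Appendix E. Proof of the Result in Section 5

We prove Theorem 11. By the sparsification lemma (Impagliazzo et al., 2001), Assumption 7 rules out time $2^{o(n)}$ for formulas with $n$ clauses. We use the following theorem.

> **Theorem** (Moshkovitz and Raz, 2010). For every fixed $\varepsilon_0>0$, there are a finite alphabet $\Sigma$ and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $n$ clauses to a bipartite graph with $n'\le n^{1+o(1)}$ edges, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. If the formula is satisfiable, some vertex labelling $\sigma$ has $\pi_e(\sigma_u)=\sigma_{u'}$ on every edge $e=(u,u')$. Otherwise, every labelling satisfies at most an $\varepsilon_0$ fraction of the edges.

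By repeating edges, we may assume that $n'\ge n$. Fix an integer $H\ge1$ and $0<\gamma'\le1/4$. Put
$$g=8H/\gamma',\qquad\varepsilon_0=\gamma'/(4g^2),\qquad\lambda=\lceil4|\Sigma|+4\log(2/\gamma')\rceil,\qquad K=H\lambda n'.$$

**Step 1: The data set.** A *port* is an edge together with one of its endpoints, so there are $n'$ ports on each side. A *site* is now a port together with a label in $\Sigma$. Each site $\omega$ gets an independent uniform key $\kappa_\omega\in\mathbb F_2^\lambda$. Given the keys, draw $K$ independent samples as follows.

1. Draw a uniform edge $e=(u,u')$, then independent uniform ports $x$ at $u$ and $x'$ at $u'$. Each of $x,x'$ is uniform on its side.
2. Draw uniform bits $y$ and $(\eta_\tau)_{\tau\in\Sigma}$. Give the site $(x,\sigma)$ the share $y+\eta_{\pi_e(\sigma)}$, and the site $(x',\tau)$ the share $\eta_\tau$.
3. For each of these $2|\Sigma|$ sites, draw a uniform $J_\omega\in\mathbb F_2^\lambda$. Let $v_\omega$ be its share plus the *mask* $\langle\kappa_\omega,J_\omega\rangle$.

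The token is the string $(x,x',J,v)$, which has at most $3\log n'$ bits for large $n$. The label is $y$.

**Step 2: Satisfiable formulas.** Take a labelling that satisfies every edge. One table sends each port to the label of its vertex and the key of the corresponding site. After padding, its size is at most $8\lambda n'$.

Looking up $x$ and $x'$ allows us to unmask two shares whose sum is $y$. This last operation is a table whose size does not depend on $n$. By Lemma 14, there are absolute constants $C$ and $C'$ such that, for large $n$, every $C$-admissible shape with $\mathfrak E\ge8C'\lambda n'$ has $\min\mathcal V=0$. No attention is used.

**Step 3: Unsatisfiable formulas.** Fix a predictor $F$. Let $X(\kappa)$ be the expectation of $(1-2F)(-1)^y$ over one sample, and let $\mathcal G=\{\kappa:X(\kappa)>\gamma'\}$. We claim that $\Pr[\mathcal G]<2^{-K}$.

Suppose not, and let $\kappa$ be uniform on $\mathcal G$. Choose an inclusion-maximal set $I$ of sites such that some value of $\kappa_I$ has probability at least $2^{-\lambda|I|/2}$. The empty set has this property, so $I$ exists. Every value of $\kappa_I$ has probability at most $2^{K-\lambda|I|}$, so $|I|\le2Hn'$.

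Condition on the chosen value of $\kappa_I$. By maximality, for every nonempty set $U$ of sites disjoint from $I$,
$$\text{each value of }\kappa_U\text{ has conditional probability at most }2^{-\lambda/2}.\tag{9}$$

Put $I_x=\{\sigma:(x,\sigma)\in I\}$. Call the triple $(e,x,x')$ *exposed* if $\pi_e(I_x)$ meets $I_{x'}$. The mean of $|I_x|+|I_{x'}|$ is $|I|/n'\le2H$, so this sum exceeds $g$ with probability at most $\gamma'/4$.

Label each vertex by choosing a random port $x$ at it, and then a random element of $I_x$, or any label if $I_x$ is empty. In expectation, this satisfies a fraction at least $(\Pr[\text{exposed}]-\gamma'/4)/g^2$ of the edges. Hence
$$\Pr[\text{exposed}]\le\gamma'/4+\varepsilon_0g^2=\gamma'/2 .$$

Now fix a triple that is not exposed, and let $O$ be the set of its sites outside $I$. Its shares at sites in $I$ are jointly independent of $y$, because $\pi_e(I_x)$ and $I_{x'}$ are disjoint. So if the masks on $O$ were fresh uniform bits, the token would be independent of $y$.

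For nonempty $U\subseteq O$, the quantity
$$\mathbb E_J\Big(\mathbb E_\kappa(-1)^{\sum_{\omega\in U}\langle\kappa_\omega,J_\omega\rangle}\Big)^2$$
is the collision probability of $\kappa_U$. By (9), it is at most $2^{-\lambda/2}$. By Parseval's identity and the Cauchy–Schwarz inequality, the joint law of $J$ and the masks on $O$ is within $\ell^1$-distance
$$\big(2^{2|\Sigma|}\,2^{-\lambda/2}\big)^{1/2}\le\gamma'/2$$
of uniform. So the conditional expectation of $(1-2F)(-1)^y$ on this triple is at most $\gamma'/2$.

Combining the two cases, the conditional mean of $X(\kappa)$ is at most $\gamma'$. This contradicts $\kappa\in\mathcal G$ and proves the claim. Hoeffding's inequality and (8) now give (5), with $\gamma'$ in place of $\gamma$.

**Step 4: Conclusion.** Take $\gamma'=\gamma/4$, and take the first shape in the family with $\mathfrak E\ge8C'\lambda n'$. Then $\mathfrak E\le C''\lambda n'=C''K/H$, where $C''$ depends only on the family. A large constant $H$ ensures $\Gamma\mathfrak E\le\gamma^2K/64$, so Step 1 of Appendix D.1 applies. Since $\mathfrak E\le n^{1+o(1)}$, the assumed algorithm would decide formulas with $n$ clauses in time $2^{o(n)}$, a contradiction. ∎
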